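# A Best Automaton for Policy Optimization with Linear Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Voloshin, Le, Chaudhuri and Yue formulate policy optimization under a linear temporal logic (LTL) constraint on the product of a Markov decision process (MDP) with an automaton. Among the policies most likely to satisfy the task, they minimize transient cost plus a multiple of average cost. The optimum depends on which automaton represents the task. We ask whether every task has a best automaton, and show that it does. On every MDP, a single rank-based Büchi automaton does as well as every other automaton and every policy with countable memory. Planning with it takes time polynomial in the product. Limit-deterministic automata cannot play this role. Computing the automaton-independent optimum is EXPTIME-complete even for deterministic safety automata. With a prescribed automaton, the optimum can be approximated within $c_{\max}/c_{\min}$, and doing better is NP-hard.

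## 1 Introduction

An LTL constraint lets a designer state a task separately from the effort of performing it. Voloshin et al. [1] measure effort by $J_\pi+\lambda g_\pi$. Here $J_\pi$ is the cost paid before the controlled system becomes recurrent, and $g_\pi$ is the average cost afterwards. They minimize this quantity over Markovian policies on the product of the environment with a limit-deterministic Büchi automaton (LDBA).

The automaton is usually treated as an implementation detail. For satisfaction probability this is justified, since all good-for-MDPs automata give the same answer [9]. However, the automaton also determines which states are transient. Two translations of one formula can price the same behavior differently and recommend different routes.

This raises a question that, to our knowledge, has not been asked: *does every task have one automaton that is best in all environments?* There is reason for doubt. An automaton can be tailored to an environment and to a policy with arbitrarily large memory, and a best automaton must compete with all such choices at once.

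We answer the question for known dynamics. Our contributions are:

1. We show that every ω-regular task has a best automaton, of doubly exponential size for LTL. It attains an optimum defined without automata, and planning with it needs no search over sets of end components (Theorem 3).
2. We give a short formula for which every LDBA loses an unbounded amount (Theorem 5). LDBAs do suffice when the environment records the progress of the task (Corollary 4).
3. We show that the automaton-independent problem is EXPTIME-complete for deterministic automata and 2EXPTIME-complete for LTL (Theorem 6). For a fixed task it is polynomial in the environment.
4. We determine the approximation threshold for a prescribed automaton (Theorem 7). Unless P = NP, this rules out the polynomial-time treatment of "blocking" anticipated in [1, Appendix D.2]. It also shows that the exhaustive procedure given there can miss the optimum.

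## 2 Motivating Examples

Both examples have unit costs.

**Example 1 (Coffee Round).** A robot must satisfy $\mathsf F\,\mathit{coffee}$. It can patrol a loop through its starting point that first passes coffee after 50 steps. It can instead take one step into a kitchen that has coffee but no exit. With the usual two-state automaton, the patrol has value $50+\lambda$ and the kitchen has value $1+\lambda$.

Now allow an initial jump to an automaton for $\mathsf{GF}\,\mathit{coffee}$. The language is unchanged, but the patrol is recurrent from the start and has value $\lambda$. The optimal route has changed.

**Example 2 (Allergy).** A guest first names one of $k$ dishes, which must never be served afterwards. The natural automaton stores the name forever, so its initial state is transient. Suppose guests only name dishes in a set $I$ and the kitchen only serves dishes outside $I$. Then nothing needs to be remembered. To exploit this, an automaton needs a state that covers all of $I$ at once. Different environments need different sets $I$.

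## 3 Background and Problem Formulation

### 3.1 MDPs and Policies

An environment $\mathcal M=(S,A,P,c,m_0,L)$ is a finite MDP with initial state $m_0$, labelling $L:S\to\Sigma$, and costs $c(m,a)\in[c_{\min},c_{\max}]$, where $c_{\min}>0$. Numerical inputs are rational. A run has trace $w=w_0w_1\cdots$, where $w_t=L(m_t)$. A task is an ω-regular language $\varphi\subseteq\Sigma^\omega$. We also write $\varphi$ for the event $w\in\varphi$.

A *policy* has a countable memory set and a possibly random initial memory $z_0$. Its *configuration* is $x_t=(m_t,z_t)$. It draws $a_t$ from a distribution determined by $x_t$, and $z_{t+1}$ from a distribution determined by $(x_t,a_t,m_{t+1})$. Thus $(x_t)$ is a time-homogeneous Markov chain. Every history-dependent randomized policy has such a description.

Let $\mathcal F_t$ be the history $(x_0,a_0,\dots,x_t)$, and let $p^*=\max_\pi\mathbb P_\pi[\varphi]$.

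**Definition 1 (Settling Time and Value).** Fix $\lambda\ge0$. Set

$$\kappa=\inf\{t: x_t\text{ is recurrent and }\mathbb P_\pi[\varphi\mid\mathcal F_t]=1\},\qquad \bar c=\liminf_{T\to\infty}\frac1T\sum_{t<T}c(m_t,a_t),$$

$$V_\pi=\mathbb E_\pi\Big[\mathbf 1_\varphi\Big(\sum_{t<\kappa}c(m_t,a_t)+\lambda\bar c\Big)\Big],\qquad V^*=\inf\{V_\pi:\mathbb P_\pi[\varphi]=p^*\}.$$

The value $V^*$ depends only on $\mathcal M$, $\varphi$ and $\lambda$.

### 3.2 Automata and Synchronization

A Büchi automaton $\mathcal B$ has a finite state set, an initial state $b_{\rm in}$, transition sets $\delta(b,\ell)$, and accepting states. A run accepts if it visits accepting states infinitely often. We add a rejecting sink when needed, so that all transition sets are nonempty. The automaton is an *LDBA* if every state reachable from an accepting state, including that state, has one successor per letter. The zero-cost jumps of [1, 16] are folded into the preceding letter.

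**Definition 2 (Value of an Automaton).** A *$\mathcal B$-policy* uses the states of $\mathcal B$ as memory, with $z_0\in\delta(b_{\rm in},w_0)$ and $z_{t+1}\in\delta(z_t,w_{t+1})$. Suppose $\mathcal B$ accepts only words in $\varphi$. A $\mathcal B$-policy is *probability-optimal* if its run $(z_t)$ accepts with probability $p^*$. Let $V_{\mathcal B}$ be the infimum of $V_\pi$ over these policies, or $\infty$ if there are none.

For such a policy, acceptance and $\varphi$ agree almost surely. On accepted runs, $\kappa$ is the first time the configuration is recurrent. Hence $V_\pi$ is the objective $(J_\pi+\lambda g_\pi)\mathbb P[\pi\models\varphi]$ of [1].

Two conventions deserve mention. We do not charge step $\kappa$ itself, in agreement with the Bellman operator and worked example of [1]. We also let the choice of $z_{t+1}$ depend on $(m_t,a_t)$. Our algorithms do not use this freedom, and our lower bounds allow it.

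### 3.3 Problem Formulation

Every $\mathcal B$-policy is a policy, so $V^*\le V_{\mathcal B}$. We call an automaton for $\varphi$ *tight for MDPs* if $V_{\mathcal B}=V^*$ for every environment and every $\lambda\ge0$.

**Problem 1.** Given $\varphi$, construct an automaton that is tight for MDPs. Given also $\mathcal M$, $\lambda$ and $\epsilon>0$, compute $V^*$ and a probability-optimal policy of value at most $V^*+\epsilon$.

## 4 Approach

### 4.1 End Components

The product of $\mathcal M$ and $\mathcal B$ alternates between two kinds of node.

- At $(m,b)$, action $a$ costs $c(m,a)$ and leads to $\langle m',b\rangle$ with probability $P(m,a,m')$.
- At $\langle m',b\rangle$, choosing $b'\in\delta(b,L(m'))$ costs nothing and leads to $(m',b')$.

The initial node is $\langle m_0,b_{\rm in}\rangle$.

An *end component* is a set of nodes, each with a nonempty set of actions, that is closed and strongly connected under those actions. An *accepting maximal end component* (AMEC) is a maximal one containing some $(m,b)$ with $b$ accepting. AMECs are disjoint and computable in polynomial time [2]. We write $g_E$ for the least average cost per environment step within an AMEC $E$.

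### 4.2 High-Level Intuition

**Tracking obligations.** Take a Büchi automaton $\mathcal N$ for the *complement* of $\varphi$. Each state that $\mathcal N$ can reach on the current prefix is an obligation: the rest of the trace must not be accepted from that state.

**Taking on more obligations.** The set of obligations may keep changing after the policy has settled. This creates artificial transient cost. We therefore assume, at each configuration, *all* obligations that the policy would meet almost surely from there. This larger set depends only on the configuration, so it recurs whenever the configuration does.

**Bounding the certificate.** We show that these obligations can be certified by ranks between $0$ and $2|\mathcal N|$, however large the policy's memory is. A settled policy therefore projects onto an end component of one fixed product. What remains is to decide when to enter such a component.

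### 4.3 Additional Definitions

**Definition 3 (Two-Phase Automaton).** The states are partitioned into $B_1$ and $B_2$. The set $B_1$ contains the initial state and no accepting state, and it carries a total deterministic transition function $\delta_1$. Each $X\in B_1$ has a set $\mathrm{Jump}(X)\subseteq B_2$. The successors of $X$ on $\ell$ are $X'=\delta_1(X,\ell)$ and the members of $\mathrm{Jump}(X')$. No transition leaves $B_2$.

Let $X_t$ be the state reached by $\delta_1$ on $w_0\cdots w_t$. The best gain available by jumping is

$$\gamma(m,X)=\min\{g_E: E\text{ is an AMEC containing }(m,b)\text{ for some }b\in\mathrm{Jump}(X)\},$$

with $\min\emptyset=\infty$. The automaton is *ready on $\mathcal M$* if every policy satisfies

$$\bar c\ge\gamma(m_\kappa,X_\kappa)\quad\text{almost surely on }\{\kappa<\infty\}.\tag{1}$$

In words, as soon as any policy settles, the automaton can jump into an AMEC that is at least as cheap.

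**Definition 4 (Rank Automaton, after [13]).** Let $\mathcal N=(Q,\Sigma,\Delta,Q_0,F)$ be an $n$-state Büchi automaton for $\Sigma^\omega\setminus\varphi$. A *ranking* is a partial function $f:Q\rightharpoonup\{0,\dots,2n\}$ that is even on $F\cap\operatorname{dom}f$. Let $\mathrm{ev}(f)$ be the set of states of even rank. The two-phase automaton $\mathcal R$ is given by:

- $B_1=2^Q$, with initial state $Q_0$ and $\delta_1(X,\ell)=\Delta(X,\ell)$.
- $B_2=\{(f,O):O\subseteq\mathrm{ev}(f)\}$. Such a state is accepting if $O=\emptyset$.
- $\mathrm{Jump}(X)=\{(f,O):X\subseteq\operatorname{dom}f\}$.
- $(f',O')$ is a successor of $(f,O)$ on $\ell$ if two conditions hold. First, for all $q\in\operatorname{dom}f$ and $q'\in\Delta(q,\ell)$, the rank $f'(q')$ is defined and at most $f(q)$. Second, $O'=\Delta(O,\ell)\cap\mathrm{ev}(f')$ if $O\ne\emptyset$, and $O'=\mathrm{ev}(f')$ otherwise.

The domain of $f'$ may be larger than $\Delta(\operatorname{dom}f,\ell)$. This freedom is what lets the automaton take on more obligations.

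### 4.4 Main Algorithm

> **Algorithm 1: Plan and Commit**
>
> **Input:** $\mathcal M$, a two-phase automaton $\mathcal B$, $\lambda\ge0$, $\epsilon>0$.
>
> 1. Compute the AMECs of the product, their gains, and $\gamma$.
> 2. Set $\eta=\epsilon/(\epsilon+\lambda c_{\max})$. In each AMEC $E$, compute a stationary policy with full support on the actions of $E$ and gain at most $g_E+\eta c_{\max}$.
> 3. On the MDP with states $(m,X)\in S\times B_1$, allow stopping wherever $\gamma(m,X)<\infty$, at cost $\lambda\gamma(m,X)$. Among strategies with maximal stopping probability, minimize $\mathbb E[\mathbf 1_{\rm stop}\cdot\text{total cost}]$. Call the minimum $W$.
> 4. Return $W$ and the following policy. Follow the strategy of Step 3. Where it stops, jump into an AMEC attaining $\gamma$ and follow Step 2.

**Proposition 1 (Planning).** Suppose a two-phase automaton $\mathcal B$ accepts only words in $\varphi$ and is ready on $\mathcal M$. Then $W=V_{\mathcal B}=V^*$. Algorithm 1 runs in polynomial time and returns a probability-optimal $\mathcal B$-policy of value at most $V^*+\epsilon$.

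**Proposition 2 (Readiness).** The automaton $\mathcal R$ accepts only words in $\varphi$ and is ready on every environment.

## 5 End-To-End Guarantees

**Theorem 3 (A Best Automaton).** Suppose the complement of $\varphi$ has an $n$-state Büchi automaton. Then $\mathcal R$ recognizes $\varphi$, has at most $2^n+(3n+3)^n$ states, and is tight for MDPs. In particular,

$$V_{\mathcal R}=V^*\le V_{\mathcal B}$$

for every Büchi automaton $\mathcal B$ for $\varphi$, every environment and every $\lambda$. Problem 1 is solvable in time polynomial in $|\mathcal R|$ and the input size.

For an LTL formula one can take $n=2^{O(|\varphi|)}$ [2]. Then $\mathcal R$ has $2^{2^{O(|\varphi|)}}$ states, the same order as the LDBA translation of [16].

Example 1 shows that $V^*$ charges nothing for a goal met in the course of a routine. A designer may instead want to pay until the goal is met. Say that $\mathcal M$ *records progress* if the remaining task $\{w':w_0\cdots w_tw'\in\varphi\}$ after a finite run is determined by $m_t$. Any environment can be given this property by adding the remaining task, which takes finitely many values, to its state.

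**Corollary 4 (Recorded Progress).** From an $n$-state deterministic parity automaton for $\varphi$, one can build in polynomial time an LDBA $\mathcal B$ with $O(n^2)$ states such that $V_{\mathcal B}=V^*$ on every environment that records progress. On these environments, $V^*$ is computable in polynomial time.

## 6 Hardness Analysis

**Can the best automaton be limit-deterministic?** In general it cannot, whatever its size.

**Theorem 5.** Let $\varphi=\neg a\,\mathsf U\,(a\wedge\mathsf Xa)$. For every $k\ge1$ there is a deterministic environment with one action and unit costs on which $V^*=\lambda$, while $V_{\mathcal B}>\lambda+k$ for every LDBA $\mathcal B$ for $\varphi$ with at most $k$ states.

**Is the blow-up necessary?** Given a deterministic parity automaton, $p^*$ is computable in polynomial time [2]. The value $V^*$ is provably harder.

**Theorem 6.**

(a) Deciding whether $V^*$ is at most a given threshold is EXPTIME-complete for tasks given by deterministic parity automata. Hardness holds for safety automata, unit costs and $\lambda=0$, under the promise $V^*\in\{0,1\}$.

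(b) For LTL tasks the same problem is 2EXPTIME-complete.

(c) For each $k\ge2$, some task has a deterministic safety automaton with $k+4$ states, while every automaton for it that is tight for MDPs has at least $2^k-2$ states.

**What if the automaton is prescribed?** Making a state recurrent may block a route to a cheaper component. Voloshin et al. address this by trying all subsets of AMECs, and suggest that the search can be made polynomial [1, Appendix D.2].

**Theorem 7.** Write $\rho=c_{\max}/c_{\min}$.

(a) Given $\mathcal M$, $\lambda$ and $\mathcal B$ with $V_{\mathcal B}<\infty$, one can find in polynomial time a probability-optimal $\mathcal B$-policy of value at most $\rho V_{\mathcal B}$.

(b) For fixed rational $\rho>1$ and $0<\epsilon<\rho-1$, approximating $V_{\mathcal B}$ within a factor $\rho-\epsilon$ is NP-hard, even for the one-state automaton for *true*. The same holds for the value of the best subset of AMECs.

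(c) For the same $\rho$ and $\epsilon$, there are instances with two AMECs on which the best subset has value greater than $(\rho-\epsilon)V_{\mathcal B}$.

Here the value of a subset is the least expected cost of reaching one of its AMECs and then paying $\lambda$ times that AMEC's gain.

Part (c) shows that the cost guarantee of [1, Theorem 5.1] can fail when there are paths between AMECs, even with the subset search. Its proof enlarges each accepting recurrent class to a whole AMEC. An optimal Markovian policy may need one part of an AMEC to be recurrent while other runs pass through the rest.

## 7 Related Work

**Costs under LTL Constraints.** Our objective comes from [1], as does the division of planning into recurrent and transient parts. Guo and Zavlanos [8] optimize prefix and suffix costs on a fixed Rabin product, and note that simplifying the automaton may lose optimality. Neither work optimizes over automata. Using memory to mark the switch to recurrent behavior is standard for multichain MDPs [4]. Minimizing cost subject to maximal reachability is studied in [12, 17].

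**Tight and Good-for-MDPs Automata.** Our terminology follows Schuppan and Biere [15], whose tight automata accept ultimately periodic words by shortest lassos. Jankola and Strejček [11] give improved constructions and lower bounds. That theory concerns single words known in advance. Good-for-MDPs automata [9] resolve nondeterminism online, but are only required to preserve satisfaction probability. Our notion requires online resolution, minimal transient cost and minimal gain in their weighted combination. It places no requirement on loop length.

**Rankings.** Definition 4 is the complementation construction of Kupferman and Vardi [13] with an initial subset phase. Our contribution is its optimality property. The closest earlier result is due to Hahn et al. [10], who use rank-based automata to check promises made by an agent and prove that these automata are good for MDPs. Their proof passes through a limit-deterministic subautomaton, which by Theorem 5 cannot be tight in general.

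Annotating a controller with ranks also appears in bounded synthesis [7], for finite controllers and satisfaction on all paths. Lemma A.2 treats almost-sure satisfaction and countable memory. Its subset argument is in the spirit of Courcoubetis and Yannakakis [6].

## 8 Discussion

The sum of transient and average cost has an optimum that belongs to the task and the environment alone, and one automaton attains it everywhere. In general that automaton must keep making nondeterministic choices after it has committed. When the environment records progress, a small LDBA suffices.

Our results concern planning with known dynamics, and we make no claim about sample complexity. The automaton $\mathcal R$ is large. It would be useful to know which state reductions preserve tightness for MDPs.

## References

1. C. Voloshin, H. M. Le, S. Chaudhuri, Y. Yue. Policy optimization with linear temporal logic constraints. NeurIPS, 2022. arXiv:2206.09546.
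2. C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
3. D. Bertsekas, J. Tsitsiklis. An analysis of stochastic shortest path problems. *Math. Oper. Res.*, 1991.
4. T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, A. Kučera. Markov decision processes with multiple long-run average objectives. *LMCS*, 2014.
5. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM*, 1981.
6. C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM*, 1995.
7. B. Finkbeiner, S. Schewe. Bounded synthesis. *STTT*, 2013.
8. M. Guo, M. Zavlanos. Probabilistic motion planning under temporal tasks and soft constraints. *IEEE Trans. Automat. Control*, 2018.
9. E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, D. Wojtczak. Good-for-MDPs automata for probabilistic analysis and reinforcement learning. TACAS, 2020.
10. E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, D. Wojtczak. Omega-regular decision processes. AAAI, 2024. arXiv:2312.08602.
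11. M. Jankola, J. Strejček. Tighter construction of tight Büchi automata. FoSSaCS, 2024.
12. A. Kolobov, Mausam, D. Weld. A theory of goal-oriented MDPs with dead ends. UAI, 2012.
13. O. Kupferman, M. Vardi. Weak alternating automata are not that weak. *ACM TOCL*, 2001.
14. M. Puterman. *Markov Decision Processes*. Wiley, 1994.
15. V. Schuppan, A. Biere. Shortest counterexamples for symbolic model checking of LTL with past. TACAS, 2005.
16. S. Sickert, J. Esparza, S. Jaax, J. Křetínský. Limit-deterministic Büchi automata for linear temporal logic. CAV, 2016.
17. F. Teichteil-Königsbuch. Stochastic safest and shortest path problems. AAAI, 2012.

## A Analysis: Statements with Proof

### A.1 Main Guarantee

**Proof of Theorem 3.** Propositions 1 and 2 give $V_{\mathcal R}=V^*$ and the running time.

In a pair $(f,O)$, each $q\in Q$ is unranked, has one of $n$ odd ranks, or has one of $n+1$ even ranks and lies inside or outside $O$. These are $3n+3$ possibilities, which gives the size bound.

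It remains to show that $\mathcal R$ accepts all of $\varphi$. An ultimately periodic word in $\varphi$ is the only trace of some finite environment, where $p^*=1$. By Proposition 1, $\mathcal R$ accepts it. The words of $\varphi$ rejected by $\mathcal R$ thus form an ω-regular language with no ultimately periodic word, and such a language is empty. ∎

### A.2 Readiness Proofs

Fix a policy. For a configuration $y=(m,z)$, write $L(y)=L(m)$. Say that an automaton state $b$ *tracks* a configuration $x$ if there is an update rule

$$b_{t+1}=u(b_t,x_{t+1})\in\delta(b_t,L(x_{t+1}))$$

under which $(x,b)$ is a recurrent state of the Markov chain $(x_t,b_t)$, and its class contains a pair with an accepting automaton state.

**Lemma A.1 (Projection).** If $b$ tracks $x=(m,z)$, then $(m,b)$ lies in an AMEC $E$, and $\bar c\ge g_E$ almost surely from $x$.

*Proof.* Started at $(x,b)$, the process defines a play in the product. Collect all nodes and actions used with positive probability.

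This collection is closed: if an action is used with positive probability, so is each of its possible successors. It is strongly connected, because the play starts at $(m,b)$ and almost surely returns there infinitely often. It contains an accepting node. It is therefore an end component inside some AMEC $E$. The play uses only actions of $E$, so Lemma A.3(a) below applies. ∎

Call a pair $(y,q)$ *null* if, when the chain starts at $x_0=y$, the word $L(x_1)L(x_2)\cdots$ is accepted by $\mathcal N$ from $q$ with probability zero.

**Lemma A.2 (Ranking a Recurrent Class).** Every recurrent configuration $x$ is tracked by a state $(f,O)$ of $\mathcal R$ with $\operatorname{dom}f=\{q:(x,q)\text{ is null}\}$.

*Proof.* Let $C$ be the recurrent class of $x$. From any state of $C$, the chain almost surely visits every state of $C$ infinitely often.

Form a graph $H$ on the null pairs in $C\times Q$. It has an edge $(y,q)\to(y',q')$ if the transition $y\to y'$ has positive probability and $q'\in\Delta(q,L(y'))$. Any such successor of a null pair is null, by the Markov property. A *lift* of a path in $C$ is a path in $H$ that projects onto it.

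Call a strongly connected component $K$ of $H$ *persistent* if, for some $(y,q)\in K$, the trajectory from $y$ has with positive probability an infinite lift that starts at $(y,q)$ and stays in $K$. By strong connectivity, this then holds for every vertex of $K$.

**Step 1: there are at most $n$ persistent components.** The trajectory almost surely visits $x$. Hence each persistent component contains a vertex of $\{x\}\times Q$.

**Step 2: a persistent component contains no $(y,q)$ with $q\in F$.** Suppose that $K$ does. Start the chain at $y$, set $Y_0=\{q\}$, and define

$$Y_{t+1}=\{r\in\Delta(Y_t,L(x_{t+1})):(x_{t+1},r)\in K\}.$$

Thus $Y_t$ lists the endpoints of the lifts that stay in $K$. Observed at successive visits to $y$, the sets $Y_t$ form a finite Markov chain. By persistence, it avoids $\emptyset$ forever with positive probability. It can therefore reach a recurrent state $Y\ne\emptyset$.

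Fix a closed path $\alpha$ at $y$ that takes $\{q\}$ to $Y$. Pick $q'\in Y$ and a path of positive length in $K$ from $(y,q')$ to $(y,q)$. Let $\alpha'$ be its projection.

Now start the process $(x_t,Y_t)$ at $(y,Y)$. It returns to $(y,Y)$ infinitely often, and after each return it has a fixed positive probability of following $\alpha'\alpha$. So it almost surely does this after some return. Let $T_1$ be the first time such a traversal is completed.

For every $r\in Y$, the path $x_0\cdots x_{T_1}$ has a lift that starts in $\{y\}\times Y$, passes through $(y,q)$, and ends at $(y,r)$. Indeed, some lift reaches $(y,q')$ at the return time. It continues along $\alpha'$ to $(y,q)$, and then along $\alpha$ to $(y,r)$.

Restart the construction at time $T_1$ with the set $Y$. By the strong Markov property, we obtain almost surely finite times $T_1<T_2<\cdots$ with the same property on each interval. König's lemma gives an infinite lift from $\{y\}\times Y$ that visits $(y,q)$ infinitely often. Since $q\in F$, the trace is almost surely accepted from some state in $Y$. This contradicts the fact that all pairs in $\{y\}\times Y$ are null.

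**Step 3: ranks.** Let $d(v)\le n$ be the number of persistent components reachable from a vertex $v$, counting its own if that is persistent. Set

$$\mathrm{rk}(v)=\begin{cases}2d(v)-1&\text{if $v$ lies in a persistent component,}\\ 2d(v)&\text{otherwise.}\end{cases}$$

The function $d$ does not increase along edges. It strictly decreases along an edge that leaves a persistent component. Hence $\mathrm{rk}$ does not increase along edges.

Put $f_y(q)=\mathrm{rk}(y,q)$ for null pairs, and leave it undefined otherwise. By Step 2, $f_y$ is a ranking. For any $O_0\subseteq\mathrm{ev}(f_x)$, the sequence $(f_{x_t},O_t)$, with $O_t$ updated as in Definition 4, is a run of $\mathcal R$ along the trajectory from $x$.

**Step 4: almost surely, $O_t=\emptyset$ for some $t$.** Suppose that $O_t$ is never empty. Each member of $O_{t+1}$ then has a predecessor in $O_t$. König's lemma gives an infinite lift whose ranks are all even, so it avoids the persistent components.

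The trajectory almost surely visits $x$ infinitely often. The lift then repeats some vertex of $\{x\}\times Q$ infinitely often, so it eventually stays in one strongly connected component, which is not persistent.

For each fixed time and starting vertex, the existence of such a lift has probability zero by the definition of persistence. There are countably many times and vertices, which proves the claim.

**Step 5: recurrence.** Observed at visits to $x$, the sets $O_t$ form a finite Markov chain. Choose a recurrent state $O$ of it. Then $(x,(f_x,O))$ is recurrent for the full chain. By Step 4, its class contains an accepting automaton state. Thus $(f_x,O)$ tracks $x$. ∎

**Proof of Proposition 2.** Suppose that $\mathcal R$ accepts $w$, and consider any run of $\mathcal N$ on $w$ from $Q_0$. From the jump onwards, its states are ranked and their ranks do not increase. The rank is therefore eventually constant.

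If that constant were even, the run would enter $O$ just after the next time $O$ is empty and would never leave. This contradicts acceptance by $\mathcal R$. So the constant is odd, and the run visits $F$ only finitely often. Hence $w\in\varphi$.

For readiness, fix a history of positive probability on which $\kappa=t$, and let $x=x_t$. Since $\mathbb P[\varphi\mid\mathcal F_t]=1$, the pair $(x,q)$ is null for every $q\in X_t$. The state given by Lemma A.2 therefore lies in $\mathrm{Jump}(X_t)$. As $\bar c$ does not depend on any finite prefix, Lemma A.1 gives (1) conditionally on this history. There are countably many such histories. ∎

**Proof of Corollary 4.** Let the parity automaton $\mathcal D$ have $O(n)$ priorities $\Omega(q)$, and let it accept when the least priority seen infinitely often is even. Write $q\equiv q'$ if the two states accept the same language. This relation is computable in polynomial time by the usual cycle test on $\mathcal D\times\mathcal D$.

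Let $B_1$ be a copy of $\mathcal D$. Let $B_2$ consist of a rejecting sink and the pairs $(q,p)$ with $p$ an even priority and $\Omega(q)\ge p$. The pair $(q,p)$ follows $\mathcal D$, falls into the sink on meeting a priority below $p$, and is accepting if $\Omega(q)=p$. Set

$$\mathrm{Jump}(q)=\{(q',p)\in B_2:q'\equiv q\}.$$

This is an LDBA for $\varphi$ with $O(n^2)$ states.

Suppose that a policy settles at configuration $x$, with $\mathcal D$ in state $q$. Observed at visits to $x$, the state of $\mathcal D$ is a finite Markov chain. It can therefore reach a recurrent state $q'$. Since $\mathcal M$ records progress, $q'\equiv q$.

From $(x,q')$, the run of $\mathcal D$ accepts almost surely, and every pair in the class of $(x,q')$ is visited infinitely often. So the least priority $p$ in that class is even, and $(q',p)$ tracks $x$. Lemma A.1 gives readiness, and Proposition 1 completes the proof. ∎

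### A.3 Planning Proofs

The next two lemmas are standard. We include the arguments to fix their exact form.

**Lemma A.3 (Gain).** Let $E$ be an AMEC.

(a) Any way of choosing actions within $E$, with arbitrary memory and randomness, has $\bar c\ge g_E$ almost surely.

(b) For $\eta\in(0,1]$, one can compute in polynomial time a stationary policy with full support on the actions of $E$ and $\bar c\le g_E+\eta c_{\max}$ almost surely.

*Proof.* The component $E$ is a finite communicating MDP with optimal gain $g_E/2$ per move. By [14, Chapter 9], there is a function $h$ such that all its nodes and actions satisfy

$$g_E/2+h(s)\le c(s,a)+\sum_{s'}P(s,a,s')h(s').$$

Sum this over $2T$ moves. The total cost is at least $Tg_E$, up to a bounded term and a martingale with bounded increments. The martingale is almost surely $o(T)$, which gives (a).

For (b), linear programming gives an optimal vector $y^*$ of stationary state-action frequencies. Let $y^{\rm u}$ be the frequency vector of the uniform policy. The vector $y=(1-\eta)y^*+\eta y^{\rm u}$ is positive and satisfies the balance equations. The policy $\pi(a\mid s)\propto y(s,a)$ is irreducible on $E$ and has frequencies $y$, so its gain is as claimed. ∎

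**Lemma A.4 (Stopping; cf. [12, 17]).** Consider a finite MDP with nonnegative costs in which every cycle contains an action of positive cost. A strategy may stop at any state of a set $\Gamma$ and pay a nonnegative terminal cost. Among all strategies with maximal stopping probability, a deterministic stationary one minimizes $\mathbb E[\mathbf 1_{\rm stop}\cdot\text{total cost}]$. It and its value are computable in polynomial time.

*Proof.* Let $v(s)$ be the maximal probability of reaching $\Gamma$ from $s$. It is computable by linear programming and attained by a stationary strategy [2]. Let $s_0$ be the initial state and $\tau$ the stopping time. The case $v(s_0)=0$ is trivial.

Call an action *conserving* if $\sum_{s'}P(s,a,s')v(s')=v(s)$. The process $v(s_{t\wedge\tau})$ is a supermartingale and equals 1 after stopping. A strategy that stops with probability $v(s_0)$ must therefore use only conserving actions, almost surely.

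On states with $v>0$ and conserving actions, define

$$P^v(s,a,s')=P(s,a,s')\,v(s')/v(s).$$

These factors telescope. For a conserving strategy, each history that ends in a stop has $P$-probability equal to $v(s_0)$ times its $P^v$-probability. So the strategy has maximal stopping probability exactly when it stops almost surely under $P^v$. Its objective is then $v(s_0)$ times its expected total cost under $P^v$.

Under $P^v$, some strategy stops almost surely from every state, and never stopping has infinite cost. Such a stochastic shortest path problem has a deterministic stationary optimum, computable by linear programming [3]. ∎

**Proof of Proposition 1.** We first show that the maximal stopping probability in Step 3 is $p^*$. It is at most $p^*$, because every stop can be followed by a jump and an almost surely accepting run.

Conversely, some finite-memory policy attains $p^*$ and keeps the state of a deterministic Rabin automaton for $\varphi$ in its memory [2]. In each of its recurrent classes, $\varphi$ has conditional probability 0 or 1. This policy thus has $\mathbb P[\kappa<\infty]=p^*$. By (1), stopping is allowed at time $\kappa$.

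Now let $\pi$ be any policy with $\mathbb P_\pi[\varphi]=p^*$ and $V_\pi<\infty$. Since $c_{\min}>0$, we have $\kappa<\infty$ almost surely on $\varphi$. The converse holds by the definition of $\kappa$. Following $\pi$ and stopping at $\kappa$ therefore stops with probability $p^*$. By (1), the objective of this strategy is at most $V_\pi$. Hence $W\le V^*$.

By Lemma A.4, Algorithm 1 returns a $\mathcal B$-policy. Almost surely, it accepts exactly when it jumps, which happens with probability $p^*$. At the jump its configuration is recurrent and $\varphi$ is certain, so it has settled by then. By Lemma A.3(b), its value is at most $W+\lambda\eta c_{\max}\le W+\epsilon$.

Letting $\epsilon\to0$ gives $V^*\le V_{\mathcal B}\le W\le V^*$. Each step of the algorithm takes polynomial time. ∎

## B Hardness Proofs

### B.1 Limit-Deterministic Automata

**Proof of Theorem 5.** Write 1 for the letter where $a$ holds and 0 for the other. The task says that a 1 occurs and that the first 1 is followed by another.

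Let $u=0^k1$. The environment is a single cycle spelling $u\,1\,u^k$. Its trace satisfies $\varphi$, and the memoryless policy has $\kappa=0$. Thus $V^*=\lambda$.

Suppose that a probability-optimal $\mathcal B$-policy has $\kappa\le k$ with positive probability. Then some configuration $(m_k,b)$, reached after reading $u$, lies in a recurrent class containing an accepting state. All automaton states in this class have deterministic transitions.

Take a path of length $k|u|$ inside the class that ends at $(m_k,b)$. It reads $u^k$. This gives states $b_0,\dots,b_k=b$ with $b_{i+1}=\delta(b_i,u)$. Two of them coincide, so determinism gives $\delta(b,u^j)=b$ for some $j\ge1$.

Some word $w'$ is accepted from $b$. Hence $\mathcal B$ accepts $u\,u^jw'$, whose first 1 is followed by 0. This is a contradiction. So $\kappa\ge k+1$ almost surely, and $V_{\mathcal B}\ge k+1+\lambda$. ∎

### B.2 The Automaton-Independent Optimum

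**Proof of Theorem 6(a).** The complement of a deterministic parity language has a Büchi automaton of polynomial size. Theorem 3 therefore gives membership in EXPTIME.

For hardness, fix a polynomial-space alternating Turing machine with an EXPTIME-complete language [5]. We may assume that it halts on every branch and has two moves for each nonhalting state and scanned symbol. Given an input, let $s$ be the number of tape cells.

*Environment.* The initial state $m_0$ has label $\#$ and two actions. The action *quit* leads to an absorbing sink. The action *start* leads to a state labelled with a uniformly random index $i\in\{1,\dots,s\}$, after which a *round* begins.

A round starts with the machine's initial control state and head position. The environment stores these two items and the current label, but not the tape. At each step the policy declares the symbol under the head. It also picks the move in existential states, while a fair coin picks it in universal states. The next label records the cell, the declared symbol and the written symbol. Acceptance returns to $m_0$. Rejection, or moving off the tape, leads to the sink.

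*Task.* A declaration is *truthful* if it equals the symbol last written to that cell in the current round, or the cell's initial content if there is none. The task says that if $w_1$ is the index $i$, then all declarations about cell $i$, in all rounds, are truthful. A deterministic safety automaton with $O(s)$ states checks this by storing $i$ and the content of cell $i$.

Take unit costs and $\lambda=0$. Quitting shows that $p^*=1$ and $V^*\le1$.

*If the machine accepts*, let the policy store the tape, declare truthfully, follow a winning strategy, and reset its memory at $m_0$. It satisfies the task and always returns to its initial configuration. Hence $V^*=0$.

*If the machine rejects*, suppose that some policy has $\kappa=0$ with positive probability. Then it has a recurrent configuration $x=(m_0,z)$ from which $\varphi$ holds almost surely. From $x$, the first round almost surely takes place and ends in acceptance, since otherwise the chain could not return to $x$.

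Fix a cell $i$. With positive probability $w_1=i$, and the chain later returns to $x$. The round played after that return must almost surely be truthful about $i$. By the strong Markov property, it has the same law as the first round. So the first round is almost surely truthful about $i$, whichever index was drawn.

This holds for every $i$. The first round is therefore almost surely a real computation that accepts. However, the universal player can force rejection within a bounded number of steps, and the coins follow that strategy with positive probability. This is a contradiction. Every policy thus has $\kappa\ge1$ almost surely, and $V^*=1$. ∎

**Proof of Theorem 6(b).** Membership follows from Theorem 3. Deciding whether $p^*=0$ for an MDP and an LTL formula is 2EXPTIME-hard [6]. With unit costs and $\lambda=1$, we have $V^*=0$ if and only if $p^*=0$. ∎

**Proof of Theorem 6(c).** Use the letters $\#$, $i$ and $i'$ for $1\le i\le k$. The task is that of Example 2: if $w_1=i$, then $i'$ never occurs afterwards. It has a deterministic safety automaton with two initial steps, $k$ storing states and two sinks.

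For each nonempty proper subset $I$ of $\{1,\dots,k\}$, consider the Markov chain that repeatedly emits $\#$, a uniform $i\in I$, and a uniform $j'$ with $j\notin I$. With unit costs and $\lambda=0$, it has $V^*=0$.

If $\mathcal B$ is tight, some probability-optimal $\mathcal B$-policy has value below 1. It has $\kappa=0$ with positive probability. So there is a state $b_I\in\delta(b_{\rm in},\#)$ such that $(m_0,b_I)$ is recurrent and leads to acceptance almost surely.

Suppose that $b_I=b_J$ and $i\in I\setminus J$. The chain for $I$ supplies a word starting with $i$ that leads from $b_I$ back to $b_I$. The chain for $J$ supplies a word containing $i'$ that is accepted from $b_J$. Reading $\#$ and then these two words gives an accepted word that violates the task. Hence the $2^k-2$ states $b_I$ are distinct. ∎

### B.3 Prescribed Automata and Blocking

**Proof of Theorem 7(a).** Apply Lemma A.4 to the product, with $\Gamma$ the union of the AMECs and zero terminal costs. Stopping at the first entry to $\Gamma$ is optimal. Let $W_0$ be the resulting value.

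As in Lemma A.1, each accepting recurrent class of a $\mathcal B$-policy projects into an AMEC. A probability-optimal $\mathcal B$-policy has therefore reached $\Gamma$ by time $\kappa$. Conversely, acceptance can be ensured from $\Gamma$. It follows that the maximal stopping probability is $p^*$ and that

$$V_{\mathcal B}\ge W_0+\lambda c_{\min}p^*.$$

Follow the stopping strategy outside $\Gamma$, and choose uniformly among an AMEC's actions inside it. This policy is probability-optimal and has value at most $W_0+\lambda c_{\max}p^*\le\rho V_{\mathcal B}$. ∎

**Proof of Theorem 7(b).** Take a CNF formula with $n\ge1$ variables and $r\ge1$ nonempty clauses. Fix a rational $\theta\in(0,1)$ with

$$\frac{(1-\theta)\rho}{1+2\theta\rho}>\rho-\epsilon,$$

and set $\lambda=(2n+1)/\theta$ and $D=r\lambda/\theta$.

The environment has states $m_0$ and $y_1,\dots,y_{n+1}$, one state per clause, and two states $u_\ell,d_\ell$ per literal $\ell$.

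- From $m_0$, it moves to $y_1$ with probability $1-\theta$ and to each clause with probability $\theta/r$.
- At $y_i$ with $i\le n$, the policy moves to $u_\ell$ for either literal $\ell$ of variable $i$.
- At that $u_\ell$, it can *advance* to $y_{i+1}$ or *stay* by moving to $d_\ell$.
- At a clause, it moves to $d_\ell$ for any literal $\ell$ of the clause.
- At $d_\ell$, the only action moves to $u_\ell$ with probability $1/D$ and otherwise loops.
- The state $y_{n+1}$ is absorbing.

The cost is 1 at $y_{n+1}$ and $\rho$ elsewhere. With the one-state automaton for *true*, the $\mathcal B$-policies are the stationary randomized policies, and all are probability-optimal.

*Satisfiable formulas.* Fix a satisfying assignment. Stay at true literals and advance at false ones. Choose the false literal at each $y_i$ and a true literal at each clause. Runs through $y_1$ reach $y_{n+1}$ at time $2n+1$. Runs through a clause settle at time 2. The value is at most

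$$(2n+1)\rho+\lambda(1-\theta+\theta\rho)\le\lambda(1+2\theta\rho).\tag{2}$$

*Arbitrary stationary policies.* Call a literal $\ell$ *held* if $d_\ell$ is recurrent. In that case $u_\ell$ is recurrent too. Consider two cases.

1. Some clause has no held literal. With probability at least $\theta/r$, the run enters a transient $d_\ell$ and spends $D$ expected steps there before settling. The value is at least $\theta D\rho/r=\lambda\rho$.
2. Both literals of some variable are held. Every path from $y_1$ to $y_{n+1}$ passes through one of their two states $u_\ell$. These states are recurrent, so they cannot reach the absorbing state. Runs through $y_1$ thus have gain $\rho$, and the value is at least $(1-\theta)\lambda\rho$.

If neither case applies, the held literals are consistent and satisfy every clause. So for an unsatisfiable formula,

$$V_{\mathcal B}\ge(1-\theta)\lambda\rho.\tag{3}$$

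The ratio of (3) to (2) exceeds $\rho-\epsilon$. This proves hardness for $V_{\mathcal B}$.

The AMECs correspond to $\{y_{n+1}\}$ and the pairs $\{u_\ell,d_\ell\}$. The policy in (2) arises from the subset consisting of $\{y_{n+1}\}$ and the pairs of the true literals. Any subset of finite value is realized by a stationary policy, so (3) also bounds the values of subsets. The same gap therefore holds for the best subset. ∎

**Proof of Theorem 7(c).** Use a satisfiable formula, and add at each $u_\ell$ an action of cost $\rho$ that returns to $y_1$. The bound (2) and the two cases above are unaffected. There are now two AMECs: $\{y_{n+1}\}$, and one containing $y_1,\dots,y_n$ and all the $u_\ell$ and $d_\ell$.

If the large AMEC is selected, every run stops in it and pays at least $\lambda\rho$. If it is not selected, every run through a clause must leave some $d_\ell$ before stopping. This costs at least $\theta D\rho\ge\lambda\rho$ in expectation. By (2), every subset has value greater than $(\rho-\epsilon)V_{\mathcal B}$. ∎
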